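# ORTHOGONAL MATCHING PURSUIT WITH RANDOM MEASUREMENTS: A SHORT PROOF OF THE TROPP–GILBERT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp and Gilbert proved that Orthogonal Matching Pursuit (OMP) recovers a fixed $m$-sparse signal in $\mathbb{R}^d$, with high probability, from $\mathrm{O}(m\ln d)$ noiseless random measurements. This article gives a short proof of their theorem, both for Gaussian measurements and for their class of admissible matrices. The Gaussian case needs no singular value estimate, covering argument, or concentration of measure. It follows from a scalar tail bound, the Laplace transform of a chi-square variable, and Jensen's inequality, and the constant improves from 20 to 6.

## 1. Introduction

Call a vector $s\in\mathbb{R}^d$ *$m$-sparse* when its support has at most $m$ elements, where $1\le m\le d$. We observe the inner products of $s$ with $N$ random vectors, without noise, and we wish to find $s$. Orthogonal Matching Pursuit attempts this by guessing the support one index at a time. Tropp and Gilbert [TG07a] showed that, for a signal fixed before the measurements are drawn, all the guesses are likely to be right once $N$ is of order $m\ln d$. We prove their Gaussian theorem in the following form.

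**Theorem 1** (OMP with Gaussian Measurements). *Fix an $m$-sparse signal $s\in\mathbb{R}^d$, and measure it against $N$ independent standard Gaussian vectors. Then*

$$\mathbb{P}\{\text{OMP fails to return } s\}\ \le\ 5md\cdot 2^{-N/(2m)}.$$

*If $\delta\in(0,0.36)$ and $N\ge \mathrm{K}m\ln(d/\delta)$ with $\mathrm{K}=6$, the probability of recovery exceeds $1-2\delta$. For each $\eta>0$, the same conclusion holds with $\mathrm{K}=4+\eta$ when $m$ exceeds a threshold that depends only on $\eta$.*

This contains Theorem 2 of [TG07a], where the constants are $20$ and $4+\eta$. The general result of that paper, its Theorem 6, appears below as Theorem 4. Both follow from one inequality, Lemma 5.

The earlier proofs bound the smallest singular value of the columns indexed by the support. That is, they control every linear combination of these columns at once. But as long as OMP makes no mistake, its residual is one of at most $2^m$ vectors, one for each subset of the support. In the Gaussian case, the squared length of each of these vectors is a scaled chi-square variable. We sum over the subsets, and Jensen's inequality places the sum under an $m$th root. The $2^m$ subsets therefore cost only a factor of two.

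## 2. Orthogonal Matching Pursuit for Signal Recovery

Let $\Phi$ be the $N\times d$ matrix with the measurement vectors as rows. Write $\varphi_1,\dots,\varphi_d$ for its columns and $v=\Phi s$ for the data. For an index set $\Lambda$, put $V_\Lambda=\operatorname{span}\{\varphi_j:j\in\Lambda\}$, and let the *residual* $r_\Lambda$ be the component of $v$ orthogonal to $V_\Lambda$. All norms are Euclidean.

**Algorithm 2** (OMP [PRK93, TG07a]).

1. *Begin with $\Lambda=\emptyset$.*
2. *While $|\Lambda|<m$ and $r_\Lambda\ne0$, add to $\Lambda$ an index $j$ that maximizes $|\langle r_\Lambda,\varphi_j\rangle|$.*
3. *Return a vector $\widehat s$ that minimizes $\|\Phi\widehat s-v\|$ among those supported on $\Lambda$.*

Ties are settled by a fixed rule on the tied indices, such as taking the smallest. Halting at a zero residual accommodates signals with fewer than $m$ nonzero entries. The output does not change when $\Phi$ is multiplied by a nonzero scalar.

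The zero signal is always recovered, so assume that the support $S$ of $s$ is nonempty. Let $s_T$ agree with $s$ on $T$ and vanish elsewhere. For each proper subset $\Lambda\subsetneq S$, define

$$X_\Lambda\ \stackrel{\rm def}{=}\ \frac{\|r_\Lambda\|^2}{\|s_{S\setminus\Lambda}\|^2}\ =\ \operatorname{dist}(y_\Lambda,V_\Lambda)^2,
\qquad\text{where}\quad y_\Lambda=\frac{\Phi s_{S\setminus\Lambda}}{\|s_{S\setminus\Lambda}\|}. \tag{2.1}$$

The two expressions agree because $v-\Phi s_{S\setminus\Lambda}$ lies in $V_\Lambda$. Note that $y_\Lambda$ and $V_\Lambda$ are built from disjoint sets of columns.

## 3. Random Measurement Ensembles

The *Gaussian* ensemble has independent $\mathrm{NORMAL}(0,N^{-1})$ entries. Up to scale, it is the matrix in Theorem 1. The *Bernoulli* ensemble has independent entries uniform on $\{\pm N^{-1/2}\}$.

### 3.1. Admissible Measurement Matrices

Following [TG07a], a random matrix $\Phi$ is *admissible* if it has the properties below, where $\mathrm{c}>0$ is a fixed constant.

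- **(M0)** Its columns are independent.
- **(M1)** Each column satisfies $\mathbb{E}\|\varphi_j\|^2=1$.
- **(M2)** For each column $\varphi_j$, each $\varepsilon>0$, and any $m$ fixed vectors $u_t$ of norm at most one,
$$\mathbb{P}\{\max\nolimits_t|\langle u_t,\varphi_j\rangle|>\varepsilon\}\le 2m\,\mathrm{e}^{-\mathrm{c}\varepsilon^2N}.$$
- **(M3)** Each fixed $N\times m$ submatrix $Z$ satisfies $\mathbb{P}\{\sigma_{\min}(Z)<1/2\}\le \mathrm{e}^{-\mathrm{c}N}$, where $\sigma_{\min}(Z)=\min_{\|x\|=1}\|Zx\|$.

By continuity in $\varepsilon$, the bound in (M2) also holds with $\ge$ in place of $>$. We will not need (M1).

### 3.2. Joint Correlation

In the Gaussian and Bernoulli ensembles, $\mathbb{E}\exp(\sqrt N\langle w,\varphi_j\rangle)\le \exp(\|w\|^2/2)$ for every fixed $w$. For random signs, this is the inequality $\cosh x\le \mathrm{e}^{x^2/2}$. Chernoff's bound and a union bound over $t$ give (M2) with $\mathrm{c}=1/2$. We never have to check (M3) for either ensemble.

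### 3.3. Length of a Single Residual

**Proposition 3.** *Fix a set $\Lambda\subsetneq S$.*

(a) *If $\Phi$ is Gaussian, then $\mathbb{E}\,\mathrm{e}^{-\theta NX_\Lambda/2}\le(1+\theta)^{-(N-|\Lambda|)/2}$ for every $\theta>0$.*

(b) *If $\Phi$ satisfies* (M3), *then $\mathbb{E}\,\mathrm{e}^{-\mathrm{c}NX_\Lambda}\le 2\mathrm{e}^{-\mathrm{c}N/4}$.*

*Proof.* (a) The vector $\sqrt N\,y_\Lambda$ is standard Gaussian and independent of $V_\Lambda$. Given $V_\Lambda$, the variable $NX_\Lambda$ is therefore a sum of $N-\dim V_\Lambda\ge N-|\Lambda|$ squares of independent standard normal variables. Each square contributes a factor $(1+\theta)^{-1/2}$.

(b) We have $r_\Lambda=\Phi z$, where $z$ is supported on $S$ and agrees with $s$ on $S\setminus\Lambda$. Hence $X_\Lambda\ge\sigma_{\min}(Z)^2$ for any $N\times m$ submatrix $Z$ that includes the columns indexed by $S$. The expectation is at most $\mathrm{e}^{-\mathrm{c}N/4}+\mathrm{e}^{-\mathrm{c}N}$. $\square$

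## 4. Signal Recovery with Orthogonal Matching Pursuit

Here is the general theorem of Tropp and Gilbert, with an explicit constant.

**Theorem 4** (OMP with Admissible Measurements). *Fix an $m$-sparse signal $s\in\mathbb{R}^d$ and a number $\delta\in(0,1)$. If $\Phi$ is admissible with constant $\mathrm{c}$ and $N\ge(20/\mathrm{c})\,m\ln(d/\delta)$, then OMP recovers $s$ from $\Phi s$ with probability exceeding $1-\delta$.*

By conditioning, Theorems 1 and 4 extend to random signals independent of $\Phi$. We deduce both theorems from the next estimate.

**Lemma 5.** *Fix a nonzero $m$-sparse signal with support $S$. If $\Phi$ satisfies* (M0) *and* (M2), *then for every real $p\ge1$,*

$$\mathbb{P}\{\text{OMP fails}\}\ \le\ 2md\,\Big(\sum_{\Lambda\subsetneq S}\mathbb{E}\,\mathrm{e}^{-p\,\mathrm{c}NX_\Lambda/m}\Big)^{1/p}.$$

### 4.1. Comparison with Prior Work

The proof in [TG07a] has two main parts. The first runs OMP on the correct columns alone, which produces at most $m$ residuals independent of the other columns. We keep this idea. The second is a lower bound on $\sigma_{\min}$. It is established there with a Johnson–Lindenstrauss lemma and a net of the sphere, following [BDDW08]. The Gaussian constants are deferred to a separate report [TG07b], which uses the Davidson–Szarek inequality [DS01], a consequence of Gordon's comparison theorem and Gaussian concentration.

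Later analyses refine the conclusion but retain a spectral estimate. Fletcher and Rangan [FR11] use the limits of the extreme singular values, Joseph [Jos11] uses eigenvalue bounds on the support, and Wen, Zhang, and Yu [WZY20] use the same Gaussian bound on $\sigma_{\min}$ as the report. Our proof of Theorem 1 removes this ingredient, and with it the need to choose a threshold and separate good matrices from bad ones.

In Theorem 4 the spectral estimate is a hypothesis, so the saving is smaller. We dispense with the greedy selection ratio, the conditioning on $\sigma_{\min}$, and the product over columns. We also use (M3) only through its consequence for one residual at a time.

The individual tools are known. Inequality (4.1) below is standard in greedy approximation [DT96]. The resulting selection criterion appears in [WZY20, Lemma 4], with $\sigma_{\min}$ in place of our $\sqrt X$. Wainwright [Wai07] combines the chi-square law of a residual with a sum over subsets to analyze exhaustive search. Taking a fractional power of a union bound is Gallager's device from coding theory [Gal65]. The contribution here is to combine these tools so that they replace the spectral estimate, which we have not found in the literature on OMP.

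### 4.2. Proof of Lemma 5

Condition on the columns indexed by $S$. They determine the residuals $r_\Lambda$ for $\Lambda\subseteq S$, and hence the number $X=\min_{\Lambda\subsetneq S}X_\Lambda$. Suppose for now that $X>0$. Taking $\Lambda=S\setminus\{j\}$ in (2.1) for each $j\in S$ shows that these columns are linearly independent.

For $\Lambda\subsetneq S$, orthogonality and the Cauchy–Schwarz inequality give

$$\|r_\Lambda\|^2=\langle r_\Lambda,v\rangle=\sum_{j\in S\setminus\Lambda}s_j\langle r_\Lambda,\varphi_j\rangle\ \le\ \sqrt m\,\|s_{S\setminus\Lambda}\|\,\max_{j\in S}|\langle r_\Lambda,\varphi_j\rangle|. \tag{4.1}$$

So the unit vector $u_\Lambda=r_\Lambda/\|r_\Lambda\|$ satisfies

$$\max_{j\in S}|\langle u_\Lambda,\varphi_j\rangle|\ \ge\ \sqrt{X/m}. \tag{4.2}$$

Starting from $\Lambda_0=\emptyset$, form $\Lambda_{t+1}$ by adding to $\Lambda_t$ the index that attains the maximum in (4.2), with ties settled as in OMP. This index is new because the maximum is positive, so the chain reaches $S$ in $|S|\le m$ steps. The chain depends only on the columns we have fixed. If

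$$\max_{t<|S|}|\langle u_{\Lambda_t},\varphi_j\rangle|<\sqrt{X/m}\qquad\text{for every } j\notin S,$$

then (4.2) forces OMP to follow the chain. It halts at $S$ and, by linear independence, returns $s$.

By (M0), the conditioning does not affect the columns outside $S$. Property (M2) and a union bound over these columns show that the conditional probability of failure is at most $2md\,\mathrm{e}^{-\mathrm{c}NX/m}$. This bound is trivially true when $X=0$.

Now take expectations, apply Jensen's inequality, and bound a maximum by a sum:

$$\frac{\mathbb{P}\{\text{OMP fails}\}}{2md}\ \le\ \mathbb{E}\,\mathrm{e}^{-\mathrm{c}NX/m}\ \le\ \Big(\mathbb{E}\,\mathrm{e}^{-p\,\mathrm{c}NX/m}\Big)^{1/p}\ \le\ \Big(\sum_{\Lambda\subsetneq S}\mathbb{E}\,\mathrm{e}^{-p\,\mathrm{c}NX_\Lambda/m}\Big)^{1/p}.\qquad\square$$

### 4.3. Proof of Theorem 1

Let $1/m\le\theta\le1$, and apply Lemma 5 with $\mathrm{c}=1/2$ and $p=\theta m$. By Proposition 3(a) and the binomial theorem, the sum is at most $(1+\theta)^{-N/2}(1+\sqrt{1+\theta})^m$. Since $1+\sqrt2<5/2$,

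$$\mathbb{P}\{\text{OMP fails}\}\ \le\ 2\,(5/2)^{1/\theta}\,md\,(1+\theta)^{-N/(2\theta m)}. \tag{4.3}$$

The choice $\theta=1$ gives the first assertion.

Next, suppose that $N\ge\mathrm{K}m\ln(d/\delta)$, and put $\kappa=\mathrm{K}\ln(1+\theta)/(2\theta)$. The last factor in (4.3) is at most $(\delta/d)^\kappa$. Whenever $\kappa>2$, it follows from $m\le d$ that

$$\mathbb{P}\{\text{OMP fails}\}\ \le\ 2\,(5/2)^{1/\theta}\,m^{2-\kappa}\,\delta^2.$$

For $\mathrm{K}=6$, take $\theta=1$. Then $\kappa=3\ln2>2$, and the bound is at most $5\delta^2<2\delta$. For $\mathrm{K}=4+\eta$, fix $\theta=\theta(\eta)\in(0,1]$ so small that $\kappa>2$. Once $m\ge1/\theta$ and $m^{\kappa-2}\ge(5/2)^{1/\theta}$, the bound is at most $2\delta^2<2\delta$. $\square$

### 4.4. Proof of Theorem 4

Apply Lemma 5 with $p=m$. By Proposition 3(b), the sum is at most $2^{m+1}\mathrm{e}^{-\mathrm{c}N/4}\le4^m\mathrm{e}^{-\mathrm{c}N/4}$. Therefore

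$$\mathbb{P}\{\text{OMP fails}\}\ \le\ 8md\,\mathrm{e}^{-\mathrm{c}N/(4m)}\ \le\ 8\delta^5/d^3,$$

which is less than $\delta$ for $d\ge2$. When $d=1$, OMP can fail only if the single column vanishes. By (M3), this has probability at most $\mathrm{e}^{-\mathrm{c}N}\le\delta^{20}<\delta$. $\square$

## 5. Discussion

The proofs of both theorems are complete. We close by treating random signs directly and commenting on the constant.

### 5.1. Bernoulli Measurements

To apply Theorem 4 to the Bernoulli ensemble, one would first have to verify (M3). Lemma 5 makes this unnecessary.

**Proposition 6.** *For a fixed $m$-sparse signal in $\mathbb{R}^d$ and an $N\times d$ Bernoulli matrix, OMP fails with probability at most $5md\,\mathrm{e}^{-N/(12m)}$.*

*Proof.* Fix $\Lambda\subsetneq S$, and condition on the orthogonal projector $P$ onto $V_\Lambda$. The vector $y=\sqrt N\,y_\Lambda$ is independent of $P$, and $NX_\Lambda=\|y\|^2-\|Py\|^2$. The entries of $y$ are independent sums of random signs, each with a coefficient vector of norm one. Thus $\mathbb{E}y_i^2=1$, $\mathbb{E}y_i^4\le3$, and $\mathbb{E}\,\mathrm{e}^{\langle w,y\rangle}\le\mathrm{e}^{\|w\|^2/2}$ for fixed $w$.

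The inequality $\mathrm{e}^{-x}\le1-x+x^2/2$ for $x\ge0$ yields $\mathbb{E}\,\mathrm{e}^{-\|y\|^2/4}\le(27/32)^N$. For the projection, we linearize with an independent standard Gaussian vector $g$, as in [HKZ12]:

$$\mathbb{E}\,\mathrm{e}^{\|Py\|^2/4}=\mathbb{E}\,\mathrm{e}^{\langle Pg,y\rangle/\sqrt2}\le\mathbb{E}\,\mathrm{e}^{\|Pg\|^2/4}\le2^{|\Lambda|/2}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb{E}\,\mathrm{e}^{-NX_\Lambda/2}\le\mathbb{E}\,\mathrm{e}^{-NX_\Lambda/8}\le(27/32)^{N/2}\,2^{|\Lambda|/4}.$$

Lemma 5 with $\mathrm{c}=1/2$ and $p=m$ now bounds the failure probability by $2(1+2^{1/4})\,md\,(27/32)^{N/(2m)}$. Finally, $2(1+2^{1/4})<5$ and $\ln(32/27)>1/6$. $\square$

### 5.2. The Size of the Constant

The factor $md$ in (4.3) counts pairs consisting of an iteration and a column. The estimate $md\le d^2$ is what turns the asymptotic constant $2$ into $4$. The experiments in [TG07a] suggest that about $2m\ln d$ Gaussian measurements are enough. Fletcher and Rangan [FR11] confirm this asymptotically, for a thresholded form of OMP and under mild conditions on the signal, by replacing the union bound over iterations with a Brownian motion argument. We do not reprove that refinement.
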